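# NONPARAMETRIC COVARIANCE ESTIMATION FROM THE RANKS OF THE INDEX

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the nonparametric covariance model, the index variable is sometimes replaced by its rank before smoothing. We find the minimax rate for estimating the conditional covariance matrix at an interior point from such data. The dimension is fixed, the index is scalar, and fourth moments are bounded. On the quantile scale, the mean is $\alpha$-Hölder with $\alpha\le1$, and the covariance is well conditioned and $\beta$-Hölder with $\beta\ge1$. The rate is $n^{-\beta/(2\beta+1)}+(n\log n)^{-2\alpha}$. For $\alpha<\beta/(4\beta+2)$, this is polynomially slower than the rate with the index observed, yet faster by the factor $(\log n)^{2\alpha}$ than the rate on an equispaced grid. A signed combination of lagged differences gains the logarithm, and no nonnegative quadratic estimator does.

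*Key words and phrases:* Concomitants of order statistics, conditional covariance, minimax lower bound, moment matching, rank transformation.

## 1. Introduction

Variances and covariances that change with a covariate usually have to be estimated in the presence of an unknown mean. Available methods smooth squared residuals (Hall and Carroll (1989), and Fan and Yao (1998)) or squared differences (Brown and Levine (2007)). Yin, Geng, Li and Wang (2010) brought the residual approach to the matrix $\Sigma(u)=\mathrm{Cov}(X|U=u)$. For a twice differentiable mean, they showed that their kernel estimator behaves asymptotically as though the mean were known. Chen and Leng (2015) developed a local linear counterpart.

The limits of such an oracle property have been studied for a scalar response. Let the mean be $\alpha$-Hölder and the variance $\beta$-Hölder. On an equispaced grid, Wang, Brown, Cai and Levine (2008) found the minimax root mean squared error
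$$n^{-\beta/(2\beta+1)}+n^{-2\alpha},\tag{1.1}$$
and noted that their upper bound extends to random designs. Shen, Gao, Witten and Han (2020) showed that a random design permits the better rate
$$n^{-\beta/(2\beta+1)}+n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)},\tag{1.2}$$
because one can select pairs whose indices are much closer than $1/n$. Recently, Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) studied a constant variance under multivariate random designs. In all of this work the design points are observed.

In their data analysis, Yin et al. (2010) replace the index by its rank divided by $n$, so as to remove a design bias. Smoothing on ranks goes back to Yang (1981) and Stute (1984). The transformed data fit neither theory above: they look like data on a grid, but they were generated at random points whose spacings have been erased. To our knowledge, the minimax rate for such data has not been determined. We show that, for $\alpha\le1\le\beta$ and under the conditions of Section 2.2, it is
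$$n^{-\beta/(2\beta+1)}+(n\log n)^{-2\alpha}.\tag{1.3}$$
Hence, when $\alpha<\beta/(4\beta+2)$, ranking costs a power of $n$, but the erased spacings are still worth an exact power of $\log n$. The estimator of Yin et al. (2010), computed on ranks with nonrandom bandwidths, misses this logarithm. Our bounds also allow the Hölder constant of the mean to grow with $n$, and they stay sharp through the transition between the two terms.

The upper bound draws on the observation of Shapiro and Silverman (1960) that the autocovariances of a Poisson-sampled stationary process determine its spectrum. Signed combinations of lagged differences were used for smooth means by Tong and Wang (2005). The lower bound uses moment matching, as in Wang et al. (2008), with priors obtained by duality, as in Lepski, Nemirovski and Spokoiny (1999). A gain from $n$ to $n\log n$ through polynomial approximation is also familiar from entropy estimation (Wu and Yang (2016)). The new difficulty is that we must match all joint moments, up to a fixed order, of a function evaluated at many hidden order statistics. Proposition 1 in Appendix B does this at the optimal frequency.

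Section 2 gives the estimator and the main results. Section 3 illustrates them, and Section 4 lists some open questions. All proofs are in the Appendix.

## 2. Nonparametric Covariance Model with a Ranked Index

### 2.1. The model and estimator

Let $(X_i,U_i)$, $i=1,\ldots,n$, be independent copies of $(X,U)\in\mathbb R^p\times[0,1]$, with $p$ fixed. Write $m(u)=E(X|U=u)$ and $\Sigma(u)=\{\sigma_{j_1j_2}(u)\}=\mathrm{Cov}(X|U=u)$. Let $T_1<\cdots<T_n$ be the ordered indices, and let $Y_i$ be the response attached to $T_i$. After the rank transformation we observe $Y_1,\ldots,Y_n$, but not $T=(T_1,\ldots,T_n)$. An estimator is *rank-based* if it is a possibly randomized function of $(Y_1,\ldots,Y_n)$.

Fix $u\in(0,1)$. For a kernel $K$ and a bandwidth $h$, put $w_i=(nh)^{-1}K\{(i/n-u)/h\}$ and
$$\hat\Gamma_k(u)=\frac12\sum_{i=1}^{n-k}w_i(Y_{i+k}-Y_i)(Y_{i+k}-Y_i)^\top.\tag{2.1}$$
The mean contaminates (2.1) through the gap $T_{i+k}-T_i$. For a uniform index, $n$ times this gap has approximately the gamma density $\gamma_k(x)=x^{k-1}e^{-x}/(k-1)!$. We look for a linear combination of these densities that is itself a density, concentrated near zero.

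Let $\mathcal L_j(x)=\sum_{l=0}^j\binom jl(-x)^l/l!$ be the Laguerre polynomials, which are orthonormal for the weight $e^{-x}$ on $(0,\infty)$. For an integer $L\ge1$, put $q_L=\sum_{j=0}^{L-1}(L-j)^2\mathcal L_j$, and define $a_1,\ldots,a_{2L-1}$ by
$$g_L(x)=\frac{q_L^2(x)e^{-x}}{\sum_{j=1}^Lj^4}=\sum_{k=1}^{2L-1}a_k\gamma_k(x).\tag{2.2}$$
Then set
$$\tilde\Sigma(u)=\sum_{k=1}^{2L-1}a_k\hat\Gamma_k(u).\tag{2.3}$$
Our estimator $\hat\Sigma(u)$ is $\tilde\Sigma(u)$ with its eigenvalues truncated to the interval $[1/2,2]$ of condition (C4) below.

**Remark 1.** The density $g_L$ has second moment at most $40/L^2$. The bias of (2.3) is therefore that of pairs at distance $O\{1/(nL)\}$, although no such pair has been identified.

### 2.2. Theoretical properties

Fix $0<\alpha\le1$, $\beta\ge1$, $\eta>0$, $C_0\ge4p(p+2)$ and $C_1>0$.

**Regularity conditions**

(C1) (The index) $U$ is uniform on $[0,1]$.

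(C2) (The moments) $E\{\|X-m(U)\|^4|U\}\le C_0$.

(C3) (The mean) $|m_j(s)-m_j(t)|\le M|s-t|^\alpha$ for all $j$, $s$ and $t$.

(C4) (The covariance) The eigenvalues of $\Sigma(t)$ lie in $[1/2,2]$. With $\beta_0$ the largest integer strictly below $\beta$, every entry $\sigma$ of $\Sigma$ satisfies $|\sigma^{(\beta_0)}(s)-\sigma^{(\beta_0)}(t)|\le C_1|s-t|^{\beta-\beta_0}$.

(C5) (The signal strength) $M>0$ may depend on $n$, subject to $M^2n^{-2\alpha}\le n^{-\eta}$.

(C6) (The kernel) $K$ is Lipschitz on $\mathbb R$ and supported in $[-1,1]$, with $\int K=1$ and $\int v^jK(v)dv=0$ for $1\le j\le\beta_0$.

Ranks are unchanged by the probability integral transform. Thus, for a continuous index, (C1) only says that $m$ and $\Sigma$ are expressed on the quantile scale. The bound on $C_0$ ensures that normal distributions satisfying (C4) also satisfy (C2). For a fixed $M$, (C5) holds with $\eta=\alpha$ when $n$ is large.

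Let $\mathcal P$ be the class of distributions satisfying (C1)–(C4), and define
$$r_n=n^{-\beta/(2\beta+1)},\qquad\theta_n=M^2n^{-2\alpha},\qquad\Lambda_n=\log\Big(e+\frac{\theta_n}{r_n}\Big),\qquad\rho_n=r_n+\frac{\theta_n}{\Lambda_n^{2\alpha}}.$$
All statements below are for $n\ge n_0$. The number $n_0$ and the positive constants $c$, $C$ may depend on $p,\alpha,\beta,\eta,C_0,C_1,u$ and $K$, but not on $M$.

**Theorem 1.** *Under* (C1)–(C6), *for every $1\le j_1,j_2\le p$,*
$$c\rho_n^2\le\inf_{\check\sigma}\sup_{\mathcal P}E\{\check\sigma-\sigma_{j_1j_2}(u)\}^2\le C\rho_n^2,$$
*where the infimum is over rank-based estimators. The upper bound is attained by $\hat\Sigma(u)$ with $h=n^{-1/(2\beta+1)}$ and $L=\lceil\Lambda_n/10\rceil$. Moreover, every rank-based $\check\sigma$ satisfies*
$$P\{|\check\sigma-\sigma_{j_1j_2}(u)|\ge c\rho_n\}\ge1/4\tag{2.4}$$
*for some distribution in $\mathcal P$ under which $X$ is normal given $U$.*

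The proof occupies Appendices A to C. For a fixed $M$, $\rho_n$ has the order (1.3). In general, the known-mean rate $r_n$ is attainable from ranks if and only if $\theta_n=O(r_n)$. For $p=1$ and a fixed $M$, the distributions used in (2.4) have bounded means, normal errors and a uniform design. The upper bound (1.2) applies to them when the index is observed, so the polynomial loss is due to ranking alone.

**Remark 2.** The lower bound persists if the indices are also reported after rounding to a suitable grid with mesh of order $\Lambda_n/n$. A lower bound $c\theta_n(\log n)^{-2\alpha}$ holds even if $\Sigma$ is known to be constant. Both facts are verified at the end of Appendix C.

Yin et al. (2010) assess a matrix estimator $\check\Sigma$ by the Stein and quadratic risks
$$\Delta_1(u)=E\big[\mathrm{tr}\{\Sigma^{-1}(u)\check\Sigma\}-\log|\Sigma^{-1}(u)\check\Sigma|\big]-p,\qquad\Delta_2(u)=E\,\mathrm{tr}\big[\{\check\Sigma\Sigma^{-1}(u)-I\}^2\big].$$

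**Theorem 2.** *Under* (C1)–(C6), *for $l=1,2$,*
$$c\rho_n^2\le\inf_{\check\Sigma}\sup_{\mathcal P}\Delta_l(u)\le C\rho_n^2,$$
*where the infimum is over positive definite rank-based estimators. The estimator of Theorem 1 attains the upper bound.*

The weights $a_k$ alternate in sign. The next result shows that negative weights cannot be avoided by using some other quadratic form.

**Theorem 3.** *Assume* (C1)–(C5). *If $\check\sigma=\sum_{i,l}A_{il}Y_{i1}Y_{l1}$ for a nonrandom positive semidefinite matrix $A$, then*
$$\sup_{\mathcal P}|E\check\sigma-\sigma_{11}(u)|\ge c\theta_n.$$

Appendix D proves Theorems 2 and 3. On ranks and with nonrandom bandwidths, a diagonal entry of the estimator of Yin et al. (2010) has $A=(I-S)^\top W(I-S)$. Here $S$ is the smoother matrix for the mean, and $W$ is diagonal and nonnegative. When $\theta_n/r_n\to\infty$, this estimator therefore loses at least a factor of order $\Lambda_n^{2\alpha}$, whichever linear smoother is used for the mean.

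### 2.3. The choice of the number of lags

The bandwidth in Theorem 1 is the one appropriate for a known mean. With this bandwidth and any $L$ such that $9^L\le n^{1/7}$, Appendix A gives the Frobenius norm bound
$$\sup_{\mathcal P}\{E\|\hat\Sigma(u)-\Sigma(u)\|_F^2\}^{1/2}\le C\big(9^Lr_n+\theta_nL^{-2\alpha}\big).\tag{2.5}$$
Suppose that $M$ is fixed and that $\alpha\le\alpha_0$ for a known $\alpha_0<\beta/(4\beta+2)$. Then $L=\lceil c_0\log n\rceil$ is rate optimal whenever
$$0<c_0\log9<\min\{1/7,\ \beta/(2\beta+1)-2\alpha_0\}.$$
This choice requires neither $\alpha$ nor $M$.

## 3. Numerical Example

Table 3.1 lists the first few weight vectors, computed exactly from (2.2). The row $L=1$ is the usual first-difference estimator. The moments of $g_L$ control the bias due to the mean, and $\sum|a_k|$ controls the stochastic error.

Table 3.1. Lag weights and moments of $g_L$.

| $L$ | $(a_1,\ldots,a_{2L-1})$ | Mean | Second moment | Sum of absolute weights |
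|---|---|---|---|---|
| 1 | $(1)$ | 1.000 | 2.000 | 1.00 |
| 2 | $(25,-10,2)/17$ | 0.647 | 0.824 | 2.18 |
| 3 | $(196,-168,100,-36,6)/98$ | 0.469 | 0.449 | 5.16 |
| 4 | $(900,-1200,1220,-900,454,-140,20)/354$ | 0.367 | 0.282 | 13.66 |

Now take $\beta=2$, the smoothness considered by Yin et al. (2010), and fix $M$. Their rate $n^{-2/5}$ is attainable from ranks exactly when $\alpha\ge1/5$. At $\alpha=1/10$, the rates are $n^{-4/15}$ with the index observed, $(n\log n)^{-1/5}$ with its ranks, and $n^{-1/5}$ on a true grid. The rapid growth of the weights suggests that only small values of $L$ will be useful at moderate sample sizes.

## 4. Concluding Remarks

For a fixed smooth mean, ranking the index does not affect the rate. When the mean is rough enough to affect the rate, the original index should be kept, since no treatment of the ranked data recovers (1.2).

We have not determined exact constants, and we have not treated a growing dimension $p$. The proofs also rely on the linear order of a scalar index. The corresponding problem for coordinatewise ranks of a vector index remains open here.

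## Appendix

We drop the subscript $n$ from $r_n$, $\theta_n$, $\Lambda_n$ and $\rho_n$. Note that $1\le\Lambda\le\log(e+n^{1/2})$.

### A. The upper bound

**Lemma 1.** *We have $\sum_ka_k=1$, $\sum_k|a_k|\le9^L$ and $\int_0^\infty x^2g_L(x)dx\le40/L^2$.*

*Proof.* Let $\|\cdot\|$ be the norm of $L_2(e^{-x}dx)$, and put $c_j=(L-j)_+^2$. Then $\|q_L\|^2=\sum_jc_j^2=\sum_{j=1}^Lj^4\ge L^5/5$. Hence $g_L$ is a density and $\sum a_k=1$.

The coefficients of $q_L$ alternate in sign, so $\sum|a_k|=\|q_L(-\,\cdot)\|^2/\|q_L\|^2$. Since $\|x^l/l!\|=\binom{2l}{l}^{1/2}\le2^l$, we have $\|\mathcal L_j(-\,\cdot)\|\le3^j$. The Cauchy–Schwarz inequality gives $\sum|a_k|\le\sum_{j<L}9^j\le9^L$.

By the recurrence $x\mathcal L_j=(2j+1)\mathcal L_j-(j+1)\mathcal L_{j+1}-j\mathcal L_{j-1}$, the coefficient of $\mathcal L_j$ in $xq_L$ is
$$(c_j-c_{j+1})-j(c_{j-1}-2c_j+c_{j+1}).$$
It vanishes for $j>L$, and otherwise it is a difference of two numbers in $[0,2L]$. Thus $\|xq_L\|^2\le8L^3$, which gives the last claim. ∎

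**Proof of (2.5).** Eigenvalue truncation is the Frobenius projection onto a convex set containing $\Sigma(u)$, so it suffices to treat $\tilde\Sigma$. By considering $v^\top X$ for finitely many unit vectors $v$, we may take $p=1$, with variance function $\sigma^2$. Write $\|\cdot\|_2$ for the $L_2(P)$ norm.

We have $\sum|w_i|\le C$ and $\sum w_i^2\le C/(nh)=Cr^2$. Every lag satisfies $k\le C\log n$, and $n-i\ge(1-u)n/2$ whenever $w_i\ne0$. Put $D_{ik}=m(T_{i+k})-m(T_i)$. Given $T$, the $Y_i$ are independent, so $E(\hat\Gamma_k|T)=V_k+G_k$, where
$$V_k=\frac12\sum_iw_i\{\sigma^2(T_i)+\sigma^2(T_{i+k})\},\qquad G_k=\frac12\sum_iw_iD_{ik}^2.$$

*Step 1: the noise.* Given $T$, the variable $(Y_{i+k}-Y_i)^2$ has variance at most $C(1+D_{ik}^2)$. It is correlated with at most two other terms of (2.1). Also $ED_{ik}^2\le C\theta k^2\le C$ by (C5). Hence $\|\hat\Gamma_k-V_k-G_k\|_2\le Cr$.

*Step 2: the term $V_k$.* By (C4), $\sigma^2$ is Lipschitz. Both $\|T_i-i/n\|_2$ and $\|T_{i+k}-i/n\|_2$ are at most $Cn^{-1/2}$. A Riemann sum approximation and (C6) give $|\sum_iw_i\sigma^2(i/n)-\sigma^2(u)|\le C\{h^\beta+(nh)^{-1}\}$. Hence $\|V_k-\sigma^2(u)\|_2\le Cr$.

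*Step 3: the variance of $G_k$.* Replace one of $U_1,\ldots,U_n$ by an independent copy. In either ordered sample, at most $2k+1$ of the intervals $[T_i,T_{i+k}]$ contain the old or the new point. The remaining intervals are common to both samples, with $i$ shifted by at most one. Also $\max|w_i|+\sum|w_{i+1}-w_i|\le C/(nh)$. Therefore $G_k$ changes by at most $Ck(nh)^{-1}M^2(ks^*)^{2\alpha}$, where $s^*$ is the largest spacing in either sample.

The Efron–Stein inequality bounds $\mathrm{Var}(G_k)$ by $n/2$ times the expected squared change. Since $E(s^*)^4\le C(\log n/n)^4$ and $h\ge n^{-1/3}$,
$$\|G_k-EG_k\|_2\le C\theta n^{-1/6}\log^5n.$$

*Step 4: the mean of $\sum a_kG_k$.* Condition on $T_i=t$. Put $n'=n-i$ and
$$\xi_k=-n'\log\{(1-T_{i+k})/(1-t)\}.$$
By the usual representation of exponential order statistics, $\xi_k$ is a sum of independent exponential variables with rates $1-l/n'$, $0\le l<k$. The $l$th is within $l/n'$ of the standard exponential in total variation. Thus $\xi_k$ can be coupled with a variable of density $\gamma_k$ so that the two differ with probability at most $Ck^2/n$.

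Now $D_{ik}^2=\chi(\xi_k)$, where the function
$$\chi(x)=\big[m\{t+(1-t)(1-e^{-x/n'})\}-m(t)\big]^2\le C\theta x^{2\alpha}$$
does not depend on $k$. The coupling and the Cauchy–Schwarz inequality give $|E\chi(\xi_k)-\int\chi\gamma_k|\le C\theta k^3n^{-1/2}$. By Lemma 1 and Jensen's inequality,
$$0\le\sum_ka_k\int\chi\gamma_k=\int\chi g_L\le C\theta L^{-2\alpha}.$$

Combining the four steps with Lemma 1, we obtain
$$\|\tilde\Sigma(u)-\sigma^2(u)\|_2\le C\big(9^Lr+\theta L^{-2\alpha}+9^L\theta n^{-1/6}\log^5n\big).$$
If $9^L\le n^{1/7}$, the second term absorbs the third. This proves (2.5). ∎

For $L=\lceil\Lambda/10\rceil$ and $x=\theta/r$, we have $9^L\le9(e+x)^{1/4}\le n^{1/7}$. Since $(e+x)^{1/4}\le C\{1+x/\log^2(e+x)\}$, the right side of (2.5) is at most $C\rho$. This is the upper bound of Theorem 1.

### B. Moment matching at hidden order statistics

In this appendix $T=(T_1,\ldots,T_L)$ denotes the order statistics of $L$ uniform variables on $[0,1]$. We write $F(T)=(F(T_1),\ldots,F(T_L))$, and $Z$ is an independent standard normal vector. Put $s_\nu(t)=\sin(2\pi\nu t)$ and
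$$\mathcal F_\Omega=\Big\{\sum_{\nu=1}^\Omega b_\nu s_\nu:\ \sum_\nu|b_\nu|\le1\Big\}.$$

**Proposition 1.** *For every integer $J\ge1$ there are an integer $\omega_J\ge1$ and a number $\delta\in(0,1]$ with the following property. For every $L\ge1$ and $\Omega=\omega_JL^2$, there are finitely supported distributions $\pi_0,\pi_1$ on $\mathcal F_\Omega$, invariant under $F\mapsto-F$, such that*
$$F_0(T)+\sqrt\delta\,Z\qquad\text{and}\qquad F_1(T)$$
*have the same joint moments up to total order $J$. Here $F_0\sim\pi_0$ and $F_1\sim\pi_1$ are independent of $(T,Z)$.*

The essential points are that $\delta$ does not depend on $L$ and that $\Omega$ is of order $L^2$. White noise acts on moments like a sine wave of infinite frequency, and we show that frequencies of order $L^2$ already control all higher ones. This step was suggested by the extrapolation of product formulas in Low, Kliuchnikov and Wiebe (2019), where a similar quadratic scale appears.

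We use Bernstein's inequality for rational functions (Borwein and Erdélyi (1996)). Let $G(t)=p(t)/\prod_{k=1}^D(t-z_k)$, where $p$ is a complex polynomial of degree at most $D$ and all $z_k$ lie in the open lower half-plane. Then
$$|G'(t)|\le\sup_{\mathbb R}|G|\ \sum_{k=1}^D\frac{2|\mathrm{Im}\,z_k|}{|t-z_k|^2},\qquad t\in\mathbb R.\tag{B.1}$$

**Lemma 2.** *Let $P$ be a set of at most $d$ real numbers. Let $Q$ be a rational function, bounded at infinity, whose poles lie in $P$ and have order at most $L$. Suppose that $|Q|\le1$ on $\mathbb Z\setminus P$. If $y<z$ are integers and $[y,z]$ is at distance at least $\lambda>0$ from $P$, then*
$$|Q(y)-Q(z)|\le48d^2L^2/\lambda.$$

*Proof.* Put $D=d(L+1)$ and
$$W(t)=\prod_{x\in P}\Big(\frac{t-x}{t-x+2\mathrm iD}\Big)^{L+1},\qquad G=WQ.$$
On the real line $|W|\le1$, and $G$ vanishes on $P$. Thus $|G|\le1$ on all of $\mathbb Z$. Let $G^*=\sup_{\mathbb R}|G|<\infty$. By (B.1),
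$$|G'(t)|\le G^*\sum_{x\in P}\frac{4D(L+1)}{(t-x)^2+4D^2}\le G^*.\tag{B.2}$$
Every real number is within $1/2$ of an integer, so $G^*\le1+G^*/2$, that is, $G^*\le2$. Integrating the first bound in (B.2) over $[y,z]$ gives $|G(y)-G(z)|\le8D^2/\lambda$.

At $y$ and at $z$, each of the at most $D$ factors of $W$ has modulus at most one and is within $2D/\lambda$ of one. Hence $|Q-G|\le2D^2/\lambda$ at both points. The total is $12D^2/\lambda\le48d^2L^2/\lambda$. ∎

For $1\le j\le J$ and a real array $(A_{i_1\cdots i_j})$ indexed by $\{1,\ldots,L\}^j$, define the bounded function
$$S(\nu)=\sum_{i_1,\ldots,i_j}A_{i_1\cdots i_j}E\prod_{l=1}^js_{\nu_l}(T_{i_l}),\qquad\nu\in\mathbb Z^j.\tag{B.3}$$
Let $\mathcal C=\{-1,0,1\}^j$.

**Lemma 3.** *Let $\nu,\kappa\in\mathbb Z^j$ and $P=\{-c^\top\nu/c^\top\kappa:\ c\in\mathcal C,\ c^\top\kappa\ne0\}$. There is a rational function $Q$, bounded at infinity, with poles only in $P$ and of order at most $L$, such that $S(\nu+R\kappa)=Q(R)$ for all $R\in\mathbb Z\setminus P$.*

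*Proof.* After expanding the sines, it suffices to treat
$$E\exp\Big\{2\pi\mathrm i\sum_l\epsilon_l(\nu_l+R\kappa_l)T_{i_l}\Big\}\tag{B.4}$$
for fixed indices $i_l$ and signs $\epsilon_l$. With $T_0=0$ and $T_{L+1}=1$, the exponent equals $\sum_{k=0}^Lz_k(T_{k+1}-T_k)$, where
$$z_k=2\pi\mathrm i\sum_{l:\,i_l>k}\epsilon_l(\nu_l+R\kappa_l).$$
The spacings are uniform on the simplex. By the Hermite–Genocchi formula (de Boor (2005)), (B.4) is $L!$ times the divided difference of the exponential function at $z_0,\ldots,z_L$. That divided difference is the sum of the residues of $e^z/\prod_{k=0}^L(z-z_k)$.

Each $z_k-z_{k'}$ equals $2\pi\mathrm i\,c^\top(\nu+R\kappa)$ for some $c\in\mathcal C$ not depending on $R$. As a function of $R$, it is identically zero, a nonzero constant, or a nonzero multiple of $R-x$ with $x\in P$. So the pattern of coincidences among the $z_k$ is the same for all $R\notin P$.

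Consider a node $\zeta$ of multiplicity $\mu$. For integer $R$ we have $e^\zeta=1$. By Leibniz's rule, the residue at $\zeta$ is then a fixed polynomial in the quantities $(\zeta-z_k)^{-1}$, $z_k\ne\zeta$. Its total degree is at most $(L+1-\mu)+(\mu-1)=L$. Each residue therefore has the stated form. ∎

**Lemma 4.** *There is an integer $\omega_J$, depending only on $J$, such that every function* (B.3) *satisfies*
$$\sup_{\nu\in\mathbb Z^j}|S(\nu)|\le2\max_{\|\nu\|_\infty\le\omega_JL^2}|S(\nu)|.$$

*Proof.* We may assume that the supremum is one. Only finitely many proper subspaces of $\mathbb R^j$, $j\le J$, are spanned by subsets of $\mathcal C$. Hence there is an integer $k_J$ such that each of them is orthogonal to some nonzero $\kappa\in\mathbb Z^j$ with $\|\kappa\|_1\le k_J$. Put $d=3^J$ and $H=384Jk_Jd^2L^2$.

Call $c\in\mathcal C$ *slow at* $\nu$ if $|c^\top\nu|\le H$. Let $\mathcal V(\nu)$ be the span of the slow vectors. We claim that, if $\mathcal V(\nu)\ne\mathbb R^j$, there is $\nu'\in\mathbb Z^j$ with
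$$\dim\mathcal V(\nu')>\dim\mathcal V(\nu),\qquad|S(\nu')-S(\nu)|\le1/(4J).\tag{B.5}$$

Choose $\kappa\perp\mathcal V(\nu)$ as above. The set $\mathcal C'=\{c\in\mathcal C:c^\top\kappa\ne0\}$ is nonempty and contains no vector that is slow at $\nu$. Changing the sign of $\kappa$ if necessary, we have $(c^\top\nu)(c^\top\kappa)<0$ for some $c\in\mathcal C'$. As $R$ runs through the positive integers, $c^\top(\nu+R\kappa)$ moves toward zero in steps of size at most $k_J\le H/2$. So there is a first integer $R^*\ge1$ for which some member of $\mathcal C'$ is slow at $\nu'=\nu+R^*\kappa$. That member lies outside $\mathcal V(\nu)$, and the vectors slow at $\nu$ remain slow at $\nu'$. The dimension has therefore increased.

Every real $R\in[0,R^*]$ is within one of an integer in $[0,R^*-1]$. Hence $|c^\top(\nu+R\kappa)|\ge H-k_J\ge H/2$ for all $c\in\mathcal C'$. It follows that $[0,R^*]$ is at distance at least $H/(2k_J)$ from the set $P$ of Lemma 3. Lemmas 2 and 3 give $|S(\nu')-S(\nu)|\le96k_Jd^2L^2/H=1/(4J)$, which proves (B.5).

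Start from a point with $|S|\ge3/4$ and apply (B.5) at most $j$ times. We reach a point $\nu$ with $|S(\nu)|\ge1/2$ and $\mathcal V(\nu)=\mathbb R^j$. An invertible matrix with entries in $\{-1,0,1\}$ then maps $\nu$ into $[-H,H]^j$. By Cramer's rule, $\|\nu\|_\infty\le J!\,H$. Take $\omega_J=J!\,H/L^2$. ∎

Let $\Omega=\omega_JL^2$. On real polynomials $\phi$ in $L$ variables, define the seminorm
$$|\phi|_*=\max_{F\in\mathcal F_\Omega}|E\phi\{F(T)\}|.$$

**Lemma 5.** *If $\phi$ has degree at most $J$, its Laplacian satisfies $|\nabla^2\phi|_*\le C_J|\phi|_*$, where $C_J\ge1$ depends only on $J$.*

*Proof.* Let $\phi_j$ be the homogeneous part of degree $j$. For $F\in\mathcal F_\Omega$, the polynomial $t\mapsto E\phi\{tF(T)\}$ is bounded by $|\phi|_*$ on $[-1,1]$. Its coefficients are thus at most $C_J'|\phi|_*$ in absolute value, so $|\phi_j|_*\le C_J'|\phi|_*$. It remains to treat
$$\phi_j(y)=\sum A_{i_1\cdots i_j}y_{i_1}\cdots y_{i_j},\qquad2\le j\le J,$$
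with a symmetric array $A$. Let $S$ be the corresponding function (B.3).

By polarization, with independent random signs $\epsilon_l$,
$$S(\nu)=\frac{j^j}{j!}\,E\Big[\epsilon_1\cdots\epsilon_j\,\phi_j\Big\{j^{-1}\sum_l\epsilon_ls_{\nu_l}(T)\Big\}\Big].$$
If $\|\nu\|_\infty\le\Omega$, the function $j^{-1}\sum_l\epsilon_ls_{\nu_l}$ belongs to $\mathcal F_\Omega$. By Lemma 4, $|S(\nu)|\le2e^j|\phi_j|_*$ for all $\nu\in\mathbb Z^j$.

Next,
$$2s_R(T_i)s_R(T_{i'})=\cos\{2\pi R(T_i-T_{i'})\}-\cos\{2\pi R(T_i+T_{i'})\}.$$
Since $T$ has a density, the Riemann–Lebesgue lemma yields
$$\lim_{R\to\infty}2S(R,R,\nu_3,\ldots,\nu_j)=\sum_{i,i_3,\ldots,i_j}A_{iii_3\cdots i_j}E\prod_{l=3}^js_{\nu_l}(T_{i_l}).$$
The right side is therefore at most $4e^j|\phi_j|_*$ in absolute value. Finally,
$$\nabla^2\phi_j(y)=j(j-1)\sum A_{iii_3\cdots i_j}y_{i_3}\cdots y_{i_j}.$$
Substituting $F=\sum b_\nu s_\nu$ with $\sum|b_\nu|\le1$ gives $|\nabla^2\phi_j|_*\le4j^2e^j|\phi_j|_*$. ∎

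**Proof of Proposition 1.** Take $\delta=1/C_J$. For $\phi$ of degree at most $J$, let
$$\phi^\delta(y)=E\phi(y+\sqrt\delta Z)=\sum_{l\ge0}\frac{(\delta/2)^l}{l!}(\nabla^2)^l\phi(y).$$
By Lemma 5, $|\phi^\delta-\phi|_*\le(e^{1/2}-1)|\phi|_*\le|\phi|_*$.

Consider the vectors of moments up to order $J$ of $F(T)+\sqrt\delta Z$, and those of $F(T)$, as $F$ ranges over $\mathcal F_\Omega$. The convex hulls of these two sets are compact. If they were disjoint, a separating hyperplane would give a polynomial $\phi$ of degree at most $J$ with
$$\min_FE\phi^\delta\{F(T)\}>\max_FE\phi\{F(T)\}.\tag{B.6}$$
Add a constant to $\phi$ so that $E\phi\{F(T)\}$ has maximum $|\phi|_*$ and minimum $-|\phi|_*$. At the minimizing $F$, we have $E\phi^\delta\{F(T)\}\le-|\phi|_*+|\phi|_*=0$, which contradicts (B.6).

The hulls therefore meet, and a common point supplies finitely supported $\pi_0$ and $\pi_1$. Multiplying $F_0$ and $F_1$ by random signs preserves the equality of moments, because $Z$ is symmetric. ∎

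Keeping a uniformly chosen subset of $N$ coordinates of $T$, in order, produces the order statistics of $N$ uniform variables. Hence **the same $\pi_0,\pi_1$ match moments for every sample size $N\le L$.**

### C. The lower bound

*Step 1: reduction to a scalar testing problem.* With $e_j$ the coordinate vectors, let $v=e_{j_1}$ if $j_1=j_2$, and $v=(e_{j_1}+e_{j_2})/\sqrt2$ otherwise. Consider normal models with
$$m(t)=m_0(t)v,\qquad\Sigma(t)=I+\{\sigma^2(t)-1\}vv^\top.$$
The component of $X$ orthogonal to $v$ is independent noise with a known distribution. We may thus work with the scalar response $v^\top X$, which has mean $m_0$ and variance $\sigma^2$.

Fix a smooth function $\psi$, supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)>0$, that satisfies the Hölder condition in (C4) on $\mathbb R$. For $0<\tau\le1$, put
$$d(t)=\tau\psi\{(t-u)/\tau^{1/\beta}\}.$$
Both $\sigma^2=1+d$ and $\sigma^2=1$ satisfy (C4). Since $\beta\ge1$, the Lipschitz constant of $d$ is at most $C$. The two values of $\sigma_{j_1j_2}(u)$ differ by at least $\tau\psi(0)/2$.

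Suppose we find priors on means satisfying (C3), one for each variance function, under which the laws of the data are within $1/2$ in total variation. By the two-point testing bound, every estimator then errs by at least $\tau\psi(0)/4$ with probability at least $1/4$ under some distribution in $\mathcal P$. To prove (2.4), it suffices to do this once with $\tau=r$ and once with $\tau\ge c\theta\Lambda^{-2\alpha}$.

For $\tau=r$, take $m_0=0$. Even with the indices observed, the Kullback–Leibler divergence is at most $n\int d^2/4\le nr^{2+1/\beta}/2=1/2$. Pinsker's inequality settles this case.

*Step 2: the priors.* Take $J=\lceil4/\eta\rceil$ and $L=\lceil C_*\Lambda\rceil$, where $C_*$ is chosen in Step 4. Let $\delta$, $\Omega$, $\pi_0$ and $\pi_1$ come from Proposition 1, and set
$$B=\lceil8n/L\rceil,\qquad\varepsilon=\tfrac12M(2\pi\Omega B)^{-\alpha},\qquad\tau=\delta\varepsilon^2.$$
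Since $8nL\le\Omega B\le16\omega_JnL$, we have
$$c\theta\Lambda^{-2\alpha}\le\tau\le\varepsilon^2\le\theta.$$

Divide $[0,1]$ into the cells $I_b=[(b-1)/B,b/B]$. Let $d_b=\min_{I_b}d$ and $\varepsilon_b=(d_b/\delta)^{1/2}\le\varepsilon$. At most $2\tau^{1/\beta}B$ cells have $d_b>0$. For $F_1,\ldots,F_B\in\mathcal F_\Omega$, define
$$m_0(t)=\varepsilon_bF_b(Bt-b+1),\qquad t\in I_b.$$
This function vanishes at the cell boundaries, is bounded by $\varepsilon$, and has Lipschitz constant at most $2\pi\Omega B\varepsilon$. Thus
$$|m_0(s)-m_0(t)|\le2\varepsilon\min(1,2\pi\Omega B|s-t|)\le M|s-t|^\alpha,$$
and (C3) holds.

Under $P_0$, draw the $F_b$ independently from $\pi_0$ and take $\sigma^2=1+d$. Under $P_1$, draw them independently from $\pi_1$ and take $\sigma^2=1$. In addition to the ordered responses, we reveal the number $N_b$ of indices in each cell.

Let $P_0'$ be $P_0$ with $d$ replaced by $d_b$ on $I_b$. Conditioning on the indices and the mean shows that the Kullback–Leibler divergence between $P_0$ and $P_0'$ is at most $Cn/B^2=o(1)$. It remains to compare $P_0'$ with $P_1$.

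*Step 3: a single cell.* The counts have the same law under $P_0'$ and $P_1$. Given the counts, the cells are independent. If $N_b=N$, the ordered responses in cell $b$ are distributed as $Z'+\varepsilon_bV_0$ under $P_0'$, and as $Z'+\varepsilon_bV_1$ under $P_1$. Here $V_0$ and $V_1$ are the two vectors in Proposition 1, formed from $N$ order statistics, and $Z'$ is an independent standard normal vector.

Let $f_0,f_1$ be the densities of these two laws with respect to the standard normal law $\Phi$ on $\mathbb R^N$. Let $\mathsf H_b^2(N)=\int(f_0^{1/2}-f_1^{1/2})^2d\Phi$ be their squared Hellinger distance. Put $\zeta=4eN\varepsilon^2$. For $a=0,1$ and $j\ge1$,
$$E\|V_a\|^j\le(\sqrt N+\sqrt{Nj})^j\le(4Nj)^{j/2},\qquad\text{so}\qquad\frac{\varepsilon_b^{2j}}{j!}(E\|V_a\|^j)^2\le\zeta^j.$$
Also $\int f_af_{a'}d\Phi=E\exp(\varepsilon_b^2V_a^\top V_{a'}')$, where $V_{a'}'$ is an independent copy of $V_{a'}$. For $\zeta\le1/2$ we may expand the exponential, which gives
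$$\int(f_0-f_1)^2d\Phi=\sum_{j\ge1}\frac{\varepsilon_b^{2j}}{j!}\|EV_0^{\otimes j}-EV_1^{\otimes j}\|^2,\qquad\int(f_a-1)^2d\Phi=\sum_{j\ge1}\frac{\varepsilon_b^{2j}}{j!}\|EV_a^{\otimes j}\|^2.$$

If $N\le L$, then $\zeta\le4eLn^{-\eta}\le1/2$, and the terms $j\le J$ of the first series vanish. Since $\eta(J+1)/2>2$,
$$\mathsf H_b^2(N)\le\int|f_0-f_1|d\Phi\le(8\zeta^{J+1})^{1/2}\le n^{-2}.\tag{C.1}$$

For every $N$, symmetry gives $EV_a=0$. If $\zeta\le1/2$, the second series is thus at most $2\zeta^2$, and the triangle inequality through $\Phi$ yields
$$\mathsf H_b^2(N)\le8\zeta^2.\tag{C.2}$$
This also holds when $\zeta>1/2$, because $\mathsf H_b^2\le2$. Finally, $\mathsf H_b^2=0$ if $d_b=0$.

*Step 4: summation over cells.* The count $N_b$ is binomial with mean at most $L/8$, so $Ee^{N_b}\le e^{L/4}$. From $N^21\{N>L\}\le3e^{N-L/2}$ we get
$$E[N_b^21\{N_b>L\}]\le3e^{-L/4}.$$
Squared Hellinger distance is subadditive over products. By (C.1), (C.2) and $B\le16n$,
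$$\mathsf H^2(P_0',P_1)\le\sum_bE\mathsf H_b^2(N_b)\le\frac{16}n+C'n\tau^{1/\beta}\varepsilon^4e^{-L/4},\tag{C.3}$$
where $C'$ is an absolute constant. Moreover,
$$n\tau^{1/\beta}\varepsilon^4\le n\theta^{2+1/\beta}=(\theta/r)^{2+1/\beta}\le e^{3\Lambda}.$$
As $\Lambda\ge1$, a large absolute constant $C_*$ makes the last term of (C.3) at most $1/16$. Total variation is bounded by $\mathsf H$, so $P_0$ and $P_1$ are within $1/4+o(1)$ in total variation. This proves (2.4) and completes the proof of Theorem 1. ∎

The first claim of Remark 2 holds because the counts were revealed. For the second, repeat Steps 2 to 4 with $d\equiv\tau$ and $L=\lceil8\log n\rceil$. The last term of (C.3) is then replaced by $C'n\varepsilon^4e^{-L/4}=o(1)$.

### D. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Write $\Sigma=\Sigma(u)$, and let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $\Sigma^{-1/2}\check\Sigma\Sigma^{-1/2}$. The quadratic loss is $\sum(\lambda_j-1)^2$. By (C4), it is within a factor of four of $\|\check\Sigma-\Sigma\|_F^2$. The Stein loss is $\sum(\lambda_j-1-\log\lambda_j)$.

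For all $\lambda>0$, we have $\lambda-1-\log\lambda\ge c\min\{1,(\lambda-1)^2\}$. Both lower bounds therefore follow from (2.4). For $\check\Sigma=\hat\Sigma(u)$, all $\lambda_j$ lie in $[1/4,4]$, where $\lambda-1-\log\lambda\le C(\lambda-1)^2$. Both upper bounds then follow from Appendix A. ∎

**Proof of Theorem 3.** Take normal models with $\Sigma=I$. If $m=0$, then $E\check\sigma=\mathrm{tr}A$. Since $\theta\le1$, we may assume $\mathrm{tr}A\ge1/2$.

Now let $m_1(t)=\varepsilon\sin(2\pi nt)$ with $\varepsilon=M(2\pi n)^{-\alpha}/2$, and let the other components of $m$ vanish. Then (C3) holds, and $E\check\sigma=\mathrm{tr}A+E\mu^\top A\mu$, where $\mu_i=m_1(T_i)$.

Put $T_0=0$ and $T_{n+1}=1$. Given the even order statistics, the odd ones are independent, with $T_i$ uniform on $(T_{i-1},T_{i+1})$. Since $A$ is positive semidefinite,
$$E\mu^\top A\mu\ge\sum_{i\text{ odd}}A_{ii}\,E\,\mathrm{Var}(\mu_i|T_{i-1},T_{i+1}).$$
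The same bound holds with even $i$ in place of odd $i$.

With probability at least $(1-1/n)^n\ge1/4$, the interval $(T_{i-1},T_{i+1})$ has length at least $1/n$. Whole periods of $m_1$ then fill at least half of it, so the conditional variance is at least $\varepsilon^2/4$. Averaging the odd and even bounds gives
$$E\mu^\top A\mu\ge\varepsilon^2\,\mathrm{tr}A/32\ge\varepsilon^2/64.$$
Both models have $\sigma_{11}(u)=1$. In one of them, the absolute bias is therefore at least $\varepsilon^2/128\ge c\theta$. ∎
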